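# The price of stronger self-concordance for the Metropolis-adjusted Preconditioned Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixing time guarantees for the Metropolis-adjusted Preconditioned Langevin Algorithm (MAPLA) and the Dikin walk scale as $\nu/h$, where $\nu$ is the symmetry parameter of the metric and $h$ is the step size. Stronger notions of self-concordance permit a larger $h$. We ask how much they force $\nu$ to grow. On the $\ell_1$-ball in $\mathbb R^d$, we show that the best possible $\nu$ is of order $d$ for self-concordant metrics, $d^{3/2}$ for strongly self-concordant metrics, and $d^2$ for average self-concordant metrics. It is also of order $d^2$ for self-concordant Hessians, so general metrics improve on mirror functions by a factor of $d$. The lower bounds for strong and average self-concordance come from volume inequalities for Dikin ellipsoids that hold on every convex domain. We also construct metrics with which MAPLA mixes from a warm start in $O(d^{3/2})$ steps for the uniform distribution on the Euclidean ball, and in $O(d^{5/2})$ steps on the $\ell_1$-ball. Both bounds are smaller by a factor of order $\sqrt d$ than the guarantee given by any average self-concordant metric.

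## 1 Introduction

Distributions supported on a convex set arise whenever a statistical model must respect hard constraints, such as a norm budget on regression coefficients. Several Markov chain methods for such distributions adapt their steps to the shape of the support.

Formally, let the target have density proportional to $e^{-f}$ on a convex set $\mathcal K\subset\mathbb R^d$. A *metric* $\mathscr G$ assigns a positive definite matrix to each interior point of $\mathcal K$. From a point $x$, MAPLA (Srinivasan et al., 2024b) draws a proposal from
$$\mathcal P_x=\mathcal N\big(x-h\,\mathscr G(x)^{-1}\nabla f(x),\ 2h\,\mathscr G(x)^{-1}\big)$$
and applies a Metropolis–Hastings filter. For constant $f$ this is the Dikin walk.

The analysis of these methods compares the Dikin ellipsoid with the symmetrised domain. We centre both at the origin:
$$\mathcal E_x=\{v:v^\top\mathscr G(x)v<1\},\qquad \mathcal M_x=\{v:x\pm v\in\mathcal K\}.$$
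The metric is *$\nu$-symmetric* if $\mathcal E_x\subseteq\mathcal M_x\subseteq\sqrt\nu\,\overline{\mathcal E_x}$ for all $x$.

For the uniform target, Srinivasan et al. (2024b) obtain a guarantee of order $\nu d^3$ when $\mathscr G$ is self-concordant. This improves to $\nu d$ when $\mathscr G$ is *self-concordant$_{++}$*, that is, strongly, lower trace and average self-concordant. They also point out that MAPLA is more general than its mirror counterpart MAMLA (Srinivasan et al., 2024a), which has the guarantee $\nu d^3$ but needs $\mathscr G$ to be a Hessian.

These comparisons hold $\nu$ fixed. However, the metric is chosen by the user, and each hypothesis narrows that choice. This raises our question: **on a given domain, how small can $\nu$ be within each class of metrics?**

If no regularity is required, John's theorem gives $\nu\le d$ on every domain. We show that regularity has a polynomial price. For a symmetric convex body $S$, the outer volume ratio $\operatorname{ovr}(S)$ is the least value of $(|E|/|S|)^{1/d}$ over ellipsoids $E\supseteq S$, where $|\cdot|$ denotes volume. Define
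$$\varrho(\mathcal K)=\sup_{x\in\operatorname{int}\mathcal K}\operatorname{ovr}(\mathcal M_x)^2\in[1,d].$$
Table 1 summarises our answer.

| Class of metrics | Lower bound on $\nu$ for every $\mathcal K$ | Best $\nu$ on the $\ell_1$-ball |
|---|---|---|
| self-concordant | $\varrho$ (immediate) | $\Theta(d)$ |
| strongly self-concordant | $c\sqrt d\,\varrho$ | $\Theta(d^{3/2})$ |
| average self-concordant, or self-concordant$_{++}$ | $c\,d\,\varrho$ | $\Theta(d^2)$ |
| self-concordant Hessians | $\varrho$ (immediate) | $\Theta(d^2)$ |

*Table 1: The price of each hypothesis (Theorems 4.1–4.4). No logarithms are hidden.*

On the $\ell_1$-ball, the guarantees above therefore have the following orders after optimising over the metric: $d^5$ for MAMLA, $d^4$ for MAPLA under self-concordance, and $d^3$ for MAPLA under self-concordance$_{++}$. By giving up average self-concordance we reach $d^{5/2}$ (Theorem 4.5). On the Euclidean ball the same idea improves $d^2$ to $d^{3/2}$. This is the smallest order that $\nu/h$ can have on any convex body if proposals are to be accepted with high probability from every point (Theorem 4.6).

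**Organisation.** Section 2 reviews related work, and Section 3 introduces our metrics. We state and discuss the theorems in Section 4 and prove them in Section 5. Section 6 lists open questions. The classical facts that we use are stated in Appendix A.

## 2 Background and related work

Kannan and Narayanan (2012) introduced the Dikin walk for polytopes, and Gustafson and Narayanan (2018) studied a variant based on the John ellipsoid of $\mathcal M_x$. Laddha et al. (2020) defined symmetry and strong self-concordance. For a polytope with $m$ facets, they gave a strongly self-concordant metric with $\nu=O(d\log^3m)$. On a general convex body, the universal barrier of Nesterov and Nemirovskii (1994) has $\nu=O(d^2)$. The $\ell_1$-ball has $2^d$ facets, so neither bound goes below $d^2$ there.

Kook and Vempala (2024) introduced lower trace and average self-concordance. They verified these properties for many constraints, often after multiplying a barrier by a power of the dimension. For an ellipsoid, the resulting guarantee is of order $d^2$. For polytopes, work of Kook (2026), Chen and Kook (2026) and Lu (2026) has brought weighted Dikin walks to $d^2\operatorname{polylog}(m)$ steps. Gu et al. (2026) obtain $\widetilde O(m)$ iterations with a proximal sampler.

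The closest lower bounds concern the barrier parameter of a self-concordant function. They include the bounds of Nesterov and Nemirovskii (1994) and Hildebrand (2013), and the bound of Bubeck et al. (2018) for symmetric barriers on $\ell_p$-balls. The barrier parameter can always be taken to be $O(d)$, and it is not defined for a general metric. To our knowledge, no domain was known on which any class in Table 1 requires $\nu$ to be superlinear in $d$.

Our proofs borrow several ideas. The proof of Theorem 4.1 follows the pattern of the Schwarz lemma for volume forms (Yau, 1978). Lemma 5.1 uses the gradient-image argument of Monge–Ampère theory (Gutiérrez, 2001). Lemma 5.2 was suggested by the inequality of Serre (2018), which controls the determinant of a positive matrix field by its divergence. Theorem 4.3 combines Lindeberg's replacement method with a coordinate random walk like that of Bubeck et al. (2018). The obstruction it detects is related to the failure of smooth approximation in Hilbert space (Nemirovskii and Semenov, 1973). Koehler and Sohn (2026) use self-concordant barriers in a different universality argument.

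## 3 A family of metrics for the $\ell_1$- and $\ell_2$-balls

**Notation.** Throughout, $d\ge2$. A *domain* is a closed convex subset of $\mathbb R^d$ that has non-empty interior and contains no line. We write $S^\circ$ for the polar of $S$ and $\omega$ for the volume of the Euclidean unit ball. For a matrix $A$, let $A[u,v]=u^\top Av$ and $\|v\|_A^2=A[v,v]$. We abbreviate $\|v\|_{\mathscr G(x)}$ to $\|v\|_x$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

### 3.1 The construction

Let $\mathcal K$ be the unit $\ell_p$-ball with $p\in\{1,2\}$, and fix $a,b\in[1,d]$. We define a smooth depth $\sigma(x)>0$ and lengths $\ell_i(x)>0$ by
$$
\begin{aligned}
p=1:&\quad \sum_{i=1}^d\sqrt{x_i^2+\sigma^2}+d\sigma=1, &&\ell_i^2=x_i^2+a\sigma^2,\\
p=2:&\quad \|x\|_2^2+d\sigma^2=1, &&\ell_i^2=a\sigma^2 .
\end{aligned}
$$
Our metric $\mathscr G_{a,b}$ is then given by
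$$A=\operatorname{diag}(\ell_i^{-2}),\qquad g=\nabla\log\sigma,\qquad G=A+b\,gg^\top,\qquad \mathscr G_{a,b}=25\,G .$$
Increasing $a$ widens the Dikin ellipsoid, which lowers $\nu$. Increasing $b$ flattens the ellipsoid against the level sets of $\sigma$, which slows the simultaneous change of the $d$ lengths.

### 3.2 Implementing MAPLA with these metrics

The matrix $G$ is diagonal plus rank one. Its determinant and its linear systems therefore cost $O(d)$ operations once the scalar $\sigma$ is known. If $\xi\in\mathbb R^d$ and $\xi_0\in\mathbb R$ are independent standard Gaussians, then $G^{-1}(A^{1/2}\xi+\sqrt b\,\xi_0g)$ has law $\mathcal N(0,G^{-1})$. No Cholesky decomposition is needed.

## 4 Bounds on the symmetry parameter and the mixing time

### 4.1 Preliminaries

Metrics are assumed to be continuously differentiable. We call a metric *feasible* if $\mathcal E_x\subseteq\mathcal M_x$ for all $x$. Let $\mathcal Q_x=\mathcal N(x,2h\,\mathscr G(x)^{-1})$, and let $q_x$ be its density.

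**Definition 4.1.** The metric $\mathscr G$ is *self-concordant* if, for all $x$ and $u$,
$$\|\mathscr G(x)^{-1/2}\,\mathrm D\mathscr G(x)[u]\,\mathscr G(x)^{-1/2}\|_{\rm op}\le2\|u\|_x .$$
It is *strongly self-concordant* if the same bound holds in the Frobenius norm. A twice differentiable metric is *$\alpha$-lower trace self-concordant* if $\operatorname{tr}(\mathscr G(x)^{-1}\mathrm D^2\mathscr G(x)[u,u])\ge-\alpha\|u\|_x^2$ for all $x$ and $u$.

This form of self-concordance implies $|\mathrm D\mathscr G(x)[u,u,u]|\le2\|u\|_x^3$, and the two are equivalent for Hessians.

**Definition 4.2.** The metric satisfies $\mathrm{ASC}(h,\varepsilon)$ if, for every $x$,
$$\mathbb P_{z\sim\mathcal Q_x}\big(z\in\operatorname{int}\mathcal K,\ \ \|z-x\|_z^2-\|z-x\|_x^2\le4h\varepsilon\big)\ge1-\varepsilon .$$
It is *average self-concordant* if, for each $\varepsilon\in(0,1)$, there is $r_\varepsilon>0$ such that this holds for all $h\le r_\varepsilon^2/(2d)$.

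As in the mixing time guarantees that use this notion, $r_\varepsilon$ is understood to depend on neither $x$ nor $d$.

An *exponential distribution* on $\mathcal K$ is one with density proportional to $e^{\langle\theta,x\rangle}$. An initial distribution is *$M$-warm* if its density is at most $M$ times that of the target.

### 4.2 Main results

**The price of strong self-concordance.** This property forces every Dikin ellipsoid to be small.

**Theorem 4.1.** *Let $\mathscr G$ be a feasible, strongly self-concordant metric on a domain $\mathcal K$. At every interior point $x$,*
$$\big(|\mathcal E_x|/|\mathcal M_x|\big)^{1/d}\le C\,d^{-1/4}.$$
*If $\mathscr G$ is also $\nu$-symmetric, then $\nu\ge c\sqrt d\,\varrho(\mathcal K)$.*

**The price of average self-concordance.** The next theorem assumes no bound on the derivatives of the metric.

**Theorem 4.2.** *Let $\mathscr G$ be a feasible metric on a domain $\mathcal K$ that satisfies $\mathrm{ASC}(h,1/4)$. For every exponential distribution $\pi$ on $\mathcal K$,*
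$$\Big(\mathbb E_{x\sim\pi}\,\frac{|\mathcal E_x|}{|\mathcal M_x|}\Big)^{1/d}\le\frac{C}{d\sqrt h}.$$
*If $\mathscr G$ is also $\nu$-symmetric, then $\nu/h\ge c\,d^2\varrho(\mathcal K)$. In particular, an average self-concordant, $\nu$-symmetric metric has $\nu\ge c\,r_{1/4}^2\,d\,\varrho(\mathcal K)$.*

**The price of a mirror function.** Self-concordant Hessians achieve $\nu=O(1)$ on the Euclidean ball. On the $\ell_1$-ball, none improves on the general bound.

**Theorem 4.3.** *If $\nabla^2\phi$ is a self-concordant, $\nu$-symmetric metric on the $\ell_1$-ball, then $\nu\ge c\,d^2$.*

By (F7) in Appendix A, the order $d^2$ is attainable on every convex body. It is therefore the exact worst case for Hessians.

**Matching constructions.** The $\ell_1$-ball has volume $2^d/d!$. By symmetry, its smallest enclosing ellipsoid is the Euclidean unit ball, so $\varrho=\Theta(d)$. The following metrics match the remaining lower bounds.

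**Theorem 4.4.** *On the $\ell_1$-ball:*

1. *$\mathscr G_{d,1}$ is self-concordant and $275d$-symmetric.*
2. *$\mathscr G_{\sqrt d,d}$ is strongly and $C$-lower trace self-concordant, and $275d^{3/2}$-symmetric.*
3. *$\mathscr G_{1,d}$ is strongly, $C$-lower trace and average self-concordant, and $275d^2$-symmetric.*

**Beyond average self-concordance.** Step sizes of order $1/d$ are possible at a lower price.

**Theorem 4.5.** *Let $\mathcal K$ be the $\ell_p$-ball with $p\in\{1,2\}$, and let $\mathscr G=\mathscr G_{\sqrt d,1}$. Suppose that $0\preceq\nabla^2f\preceq\lambda\mathscr G$ and $\|\nabla f\|_{\mathscr G^{-1}}\le\beta$. If $h\le c/\max\{d,d\lambda,\beta^2\}$ and $\delta\in(0,1/2)$, then lazy MAPLA from an $M$-warm start is within total variation distance $\delta$ of the target after*
$$\frac Ch\,d^{\,2/p-1/2}\log\frac M\delta$$
*steps.*

For the uniform target this gives order $d^{3/2}$ when $p=2$ and $d^{5/2}$ when $p=1$. Under average self-concordance, Theorem 4.2 forces $\nu/h$ to be at least of order $d^2$ and $d^3$ respectively.

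**Theorem 4.6.** *Let $\mathscr G$ be any $\nu$-symmetric metric on a convex body. Suppose that MAPLA for the uniform target, with step size $h$, accepts its proposal with probability at least $15/16$ from every interior point. Then $\nu/h\ge c\,d^{3/2}$.*

#### 4.2.1 A discussion of the results

Theorems 4.1 and 4.2 apply to many domains besides the $\ell_1$-ball.

- **$\ell_p$-balls.** For $1\le p\le2$ we have $\varrho\ge c\,d^{2/p-1}$, so average self-concordance requires $\nu=\Omega(d^{2/p})$. Srinivasan et al. (2024b, §3.1) handle these balls through an extended domain. For fixed $p<2$, no self-concordant$_{++}$ metric on the ball itself has $\nu=O(d)$.
- **Lifting.** The epigraph of $\|x\|_1$ has an $\ell_1$-ball as its symmetrised domain at $(0,1)$. Lifting this potential with one auxiliary variable thus requires $\nu=\Omega(d^2)$ under average self-concordance. Lifting it with $d$ auxiliary variables gives an orthant, whose log-barrier has $\nu=2d$.
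- **Polytopes.** Every centrally symmetric polytope with $N$ vertices has $\varrho\ge c\,d/\log(1+N/d)$, by the volume bound of Carl and Pajor (1988). A product of $k$-dimensional $\ell_1$-balls has $m=2^kd/k$ facets and $\varrho\ge ck$. Average self-concordance then requires $\nu=\Omega(d\log(m/d))$, so some logarithmic dependence on $m$ is unavoidable.

Theorems 4.2 and 4.4(2) together show that strong and lower trace self-concordance do not imply average self-concordance.

The gain in Theorem 4.5 comes from a cancellation. The log acceptance ratio contains a log-determinant term and a difference of squared norms, and self-concordance$_{++}$ bounds each by a constant. For $\mathscr G_{\sqrt d,1}$ each can be of order $\sqrt d$, but their leading parts cancel.

Our lower bounds concern $\nu$ and the guarantee $\nu/h$. They are not lower bounds on the mixing time itself, which an analysis that avoids symmetry may show to be smaller.

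## 5 Proofs

### 5.1 A pathway to the bounds

We compare a given metric with the universal barrier. For $x\in\operatorname{int}\mathcal K$, the polar $L_x=(\mathcal K-x)^\circ$ is a convex body containing the origin. Define
$$\Psi(x)=\log|L_x|,\qquad V(x)=\frac{\omega^2}{|L_x|},\qquad w(x)=\Big(\frac{|\mathcal E_x|}{V(x)}\Big)^{2/d}.$$
Since $|\mathcal E_x|=\omega\det\mathscr G(x)^{-1/2}$, we have
$$\omega\,w(x)^{d/2}=e^{\Psi(x)}\det\mathscr G(x)^{-1/2}.\tag{1}$$
The set $\mathcal M_x^\circ=\operatorname{conv}(L_x\cup-L_x)$ lies between $L_x$ and $L_x-L_x$. Facts (F1)–(F3) therefore give
$$|\mathcal M_x|\le V(x)\le C^d|\mathcal M_x|.\tag{2}$$
Thus $w\le1$ for a feasible metric. For a $\nu$-symmetric metric, the ellipsoid $\sqrt\nu\,\overline{\mathcal E_x}$ contains $\mathcal M_x$, and so
$$w(x)\ge c\operatorname{ovr}(\mathcal M_x)^2/\nu.\tag{3}$$

The first lemma says that $\Psi$ can be nearly affine only on a set of small volume.

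**Lemma 5.1.** *For $x\in\operatorname{int}\mathcal K$ and $t>0$, the set*
$$D_x(t)=\{v:\ x\pm v\in\operatorname{int}\mathcal K,\ \ \Psi(x+v)+\Psi(x-v)-2\Psi(x)\le td\}$$
*has volume at most $(8t)^{d/2}V(x)$.*

The second lemma turns an approximate symmetry of Gaussian kernels into a bound on $w$.

**Lemma 5.2.** *Let $\mathscr G$ be feasible. For $\gamma\in(0,1]$ and $\eta>0$, put*
$$k(x,z)=\det\mathscr G(x)^{(1-\gamma)/2}\exp\big(-\|z-x\|_x^2/(4\eta)\big).$$
*Call $z$ good for $x$ if $z\in\operatorname{int}\mathcal K$ and $k(z,x)\ge k(x,z)/2$. Suppose that, for every $x$, a draw from $\mathcal N(x,2\eta\,\mathscr G(x)^{-1})$ is good for $x$ with probability at least $3/4$. Set $w_*=250/(\gamma\eta d^2)$. Then $\inf w\le w_*$, and every exponential distribution $\pi$ on $\mathcal K$ satisfies $\mathbb E_\pi\,w^{\gamma d/2}\le2w_*^{\gamma d/2}$.*

The third lemma lets us apply this bound near any chosen point.

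**Lemma 5.3.** *For every $x_0\in\operatorname{int}\mathcal K$, there is an exponential distribution $\pi$ on $\mathcal K$ with $\pi(x_0+\frac12\mathcal M_{x_0})\ge c^d$.*

For Hessians we use the smoothness of the Moreau envelope.

**Lemma 5.4.** *Let $\nabla^2\phi$ be a self-concordant metric on a convex body, with $\phi\to\infty$ at the boundary. For $\tau>0$, the function $U(y)=\min_x\{\phi(x)+\frac\tau2\|x-y\|_2^2\}$ is $C^3$ on $\mathbb R^d$, and $|\mathrm D^3U(y)[u,u,u]|\le\frac14\tau^{3/2}\|u\|_2^3$.*

The last two lemmas describe the metrics of Section 3.

**Lemma 5.5.** *Let $a\sqrt b\le d$. Then $\mathscr G_{a,b}$ is self-concordant and $25(10d^{2/p}/a+b)$-symmetric. If $p=1$ and $b=d$, it is also strongly and $C$-lower trace self-concordant.*

**Lemma 5.6.** *Let $\mathscr G=\mathscr G_{a,b}$ with $a\sqrt b\le\sqrt d$. For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$, with the following property. If $hd\le1/C_\varepsilon$ and $z\sim\mathcal Q_x$, then with probability at least $1-\varepsilon$,*
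$$z\in\operatorname{int}\mathcal K,\qquad\|z-x\|_x^2\le C_\varepsilon hd,\qquad\Big|\log\frac{q_z(x)}{q_x(z)}\Big|\le C_\varepsilon\sqrt{hd}.$$
*If $b=d$, then on the same event $\big|\|z-x\|_z^2-\|z-x\|_x^2\big|\le C_\varepsilon h\sqrt{hd}$.*

### 5.2 Complete proofs of Theorems 4.1–4.6

*Proof of Theorem 4.1.* The ellipsoid $\frac12\mathcal E_x$ has volume $(w(x)/4)^{d/2}V(x)$. By Lemma 5.1, it contains a vector $v\notin D_x(w(x)/33)$. Feasibility gives $x\pm v\in\operatorname{int}\mathcal K$. After changing the sign of $v$ if necessary, we have
$$\Psi(x+v)-\Psi(x)\ge d\,w(x)/66 .$$
Strong self-concordance gives $|\mathrm D\log\det\mathscr G(y)[v]|\le2\sqrt d\,\|v\|_y$ at every $y$. By (F5), $\|v\|_{x+tv}\le1/(2-t)$ for $t\in[0,1]$. Hence $\log\det\mathscr G$ increases by at most $2\sqrt d\log2$ along the segment. Now (1) yields
$$\log w(x+v)-\log w(x)\ge\frac{w(x)}{33}-\frac{2\log2}{\sqrt d}.$$
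If $w(x)>46/\sqrt d$, the right side is positive. Repeating the step then increases $\log w$ by at least this same amount each time, which contradicts $w\le1$. Therefore $w\le46/\sqrt d$ everywhere, and both claims follow from (2) and (3). ∎

*Proof of Theorem 4.2.* Take $\gamma=1$ and $\eta=h$ in Lemma 5.2. On the event in $\mathrm{ASC}(h,1/4)$, we have $k(z,x)\ge e^{-1/4}k(x,z)$, so the lemma applies. It gives
$$\mathbb E_\pi\,w^{d/2}\le2\big(250/(hd^2)\big)^{d/2}.\tag{4}$$
The first claim follows from (2).

For the second, fix $x_0$ and let $x=x_0+u/2$ with $u\in\mathcal M_{x_0}$. The identities
$$x\pm\tfrac12v=\tfrac12(x_0+u)+\tfrac12(x_0\pm v),\qquad x_0\pm\tfrac23v=\tfrac23(x\pm v)+\tfrac13(x_0-u)$$
show that $\frac12\mathcal M_{x_0}\subseteq\mathcal M_x\subseteq\frac32\mathcal M_{x_0}$. Hence $\operatorname{ovr}(\mathcal M_x)\ge\operatorname{ovr}(\mathcal M_{x_0})/3$. For the distribution in Lemma 5.3, inequality (3) gives
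$$\mathbb E_\pi\,w^{d/2}\ge\big(c\operatorname{ovr}(\mathcal M_{x_0})^2/\nu\big)^{d/2}.$$
Compare this with (4) and take the supremum over $x_0$. The last claim is the case $h=r_{1/4}^2/(2d)$. ∎

*Proof of Theorem 4.3.* Let $n=\lfloor d/2\rfloor$. The hypotheses are affine invariant, so we may take $\mathcal K=\{\|x\|_1\le6n/5\}$. Subtract an affine function so that $\phi(0)=0$ and $\nabla\phi(0)=0$. Then $\phi\ge0$. For $y\in\partial\mathcal K$, feasibility gives $\|y\|_{ty}\ge1/(1-t)$. Integrating twice yields $\phi(ty)\ge-t-\log(1-t)$, so Lemma 5.4 applies.

For $1\le j\le n$, take independent random vectors
$$X_j\ \text{uniform on}\ \{\pm e_{2j-1},\pm e_{2j}\},\qquad Y_j\ \text{uniform on}\ \{(\pm e_{2j-1}\pm e_{2j})/\sqrt2\}.$$
Put $X=\sum_jX_j$ and $Y=\sum_jY_j$. The vectors $X_j$ and $Y_j$ have unit length, zero mean and the same covariance. Replacing them one at a time and using Taylor's theorem, we obtain
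$$|\mathbb EU(X)-\mathbb EU(Y)|\le2n\cdot\tfrac16\cdot\tfrac14\tau^{3/2}=n\tau^{3/2}/12 .$$

The vector $Y$ has $2n$ non-zero entries and $\|Y\|_1=\sqrt2\,n$. Its squared Euclidean distance from $\mathcal K$ is therefore at least $(\sqrt2-6/5)^2n/2\ge n/50$. Hence $U(Y)\ge\tau n/100$.

The partial sums of $X$, and the segments between them, lie in $\{\|x\|_1\le n\}$. At any such point $x$ we have $(n/5)X_j\in\mathcal M_x$, so $\|X_j\|_x^2\le25\nu/n^2$. Expand $\phi$ along each segment. The linear terms have mean zero, and we obtain
$$\mathbb EU(X)\le\mathbb E\phi(X)\le25\nu/(2n).$$
Combining the three estimates gives
$$\frac{25\nu}{2n}\ge n\tau\Big(\frac1{100}-\frac{\sqrt\tau}{12}\Big).$$
The choice $\sqrt\tau=3/50$ yields $\nu\ge10^{-6}n^2$. ∎

*Proof of Theorem 4.4.* Lemma 5.5 gives every claim except average self-concordance. That claim follows from the last assertion of Lemma 5.6, once $hd$ is small enough in terms of $\varepsilon$. ∎

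*Proof of Theorem 4.5.* Let $\mathcal T_x$ be the one-step distribution of MAPLA from $x$. We verify the overlap condition in (F6).

By Pinsker's inequality, $\mathrm d_{\rm TV}(\mathcal P_x,\mathcal Q_x)\le\sqrt h\,\beta$. The event of Lemma 5.6 with $\varepsilon=1/32$ thus has probability at least $31/32-\sqrt h\,\beta$ under $\mathcal P_x$. Writing $v=z-x$, the log Metropolis–Hastings ratio equals
$$\log\frac{q_z(x)}{q_x(z)}+\int_0^1\big(t-\tfrac12\big)\nabla^2f(x+tv)[v,v]\,\mathrm dt+\frac h4\Big(\|\nabla f(x)\|^2_{\mathscr G(x)^{-1}}-\|\nabla f(z)\|^2_{\mathscr G(z)^{-1}}\Big).$$
Here the integral is $f(x)-f(z)+\frac12\langle\nabla f(x)+\nabla f(z),v\rangle$. On our event, (F5) shows that the whole expression is at least $-C(\sqrt{hd}+\lambda hd+h\beta^2)$. If the constant in the step size is small enough, the rejection probability is at most $1/16$. Hence $\mathrm d_{\rm TV}(\mathcal T_x,\mathcal P_x)\le1/16$.

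Now let $\|x-y\|_y\le\sqrt h/10$. By (F5), the eigenvalues $\mu_i$ of $\mathscr G(y)\mathscr G(x)^{-1}$ are $1+O(\sqrt h)$. Therefore
$$\mathrm d_{\rm KL}(\mathcal Q_x\|\mathcal Q_y)=\frac12\sum_i(\mu_i-1-\log\mu_i)+\frac{\|x-y\|_y^2}{4h}\le Chd+\frac1{400}.$$
Pinsker's inequality gives $\mathrm d_{\rm TV}(\mathcal Q_x,\mathcal Q_y)\le1/16$. By the triangle inequality, $\mathrm d_{\rm TV}(\mathcal T_x,\mathcal T_y)\le3/16+2\sqrt h\,\beta\le1/4$. Lemma 5.5 gives $\nu\le275d^{2/p-1/2}$, and (F6) completes the proof. ∎

*Proof of Theorem 4.6.* Consider the event that $z\in\operatorname{int}\mathcal K$ and $q_z(x)\ge q_x(z)/2$. Outside this event, the proposal is rejected with probability at least $1/2$. The event therefore has probability at least $7/8$ under $\mathcal Q_x$.

Take $\gamma=1/(4\sqrt d)$ and $\eta=h/(1-\gamma)$. Then $k(x,z)$ is a constant multiple of $q_x(z)^{1-\gamma}$, so $z$ is good for $x$ on this event. Also,
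$$\mathrm d_{\rm KL}\big(\mathcal Q_x\,\big\|\,\mathcal N(x,2\eta\,\mathscr G(x)^{-1})\big)=\frac d2\big(-\gamma-\log(1-\gamma)\big)\le\frac{d\gamma^2}2=\frac1{32}.$$
The two Gaussians are thus within total variation distance $1/8$, and Lemma 5.2 applies. Together with (3), it gives $c/\nu\le\inf w\le1000/(hd^{3/2})$. ∎

### 5.3 Proving the key lemmas

#### 5.3.1 Proof of Lemma 5.1

Let $h_{\mathcal K}$ be the support function of $\mathcal K$. In polar coordinates,
$$|L_x|=\frac1d\int_{\mathbb S^{d-1}}\big(h_{\mathcal K}(\theta)-\langle x,\theta\rangle\big)^{-d}\,\mathrm d\theta,$$
where the integrand is zero if $h_{\mathcal K}(\theta)=\infty$. Let $Y$ be uniform on $L_x$. Differentiating twice gives
$$\nabla^2\Psi(x)=(d+1)(d+2)\,\mathbb E[YY^\top]-(d+1)^2\,\mathbb E[Y]\,\mathbb E[Y]^\top\succeq(d+1)(d+2)\operatorname{Cov}(Y).$$
Hence $\Psi$ is strictly convex, and (F4) yields
$$\det\nabla^2\Psi(x)\ge d^d\omega^2/V(x)^2.\tag{5}$$

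The set $D_x(t)$ is bounded, convex and symmetric. Let $S=\{v\in D_x(t):\langle\nabla\Psi(x),v\rangle\ge0\}$, so that $|D_x(t)|\le2|S|$. Put
$$B(v)=\Psi(x+v)-\Psi(x)-\langle\nabla\Psi(x),v\rangle .$$
For $v\in S$ we have $0\le B(v)\le td$ and $V(x+v)\le V(x)$.

Let $s$ be the point given by (F1) for the closure of $S$, and let $S'=(S+s)/2$. For $v\in S'$ and $y\in S$, the point $v+(y-s)/2$ belongs to $S$. Convexity of $B$ gives $\langle\nabla B(v),y-s\rangle\le2td$. Thus the injective map $\nabla B$ sends $S'$ into $2td\,(S-s)^\circ$. Comparing volumes with the help of (5), we obtain
$$2^{-d}|S|\,\frac{d^d\omega^2}{V(x)^2}\le(2td)^d\,\frac{\omega^2}{|S|}.$$
Hence $|D_x(t)|\le2(4t)^{d/2}V(x)\le(8t)^{d/2}V(x)$. ∎

#### 5.3.2 Proof of Lemma 5.2

Let $\pi\propto e^{\langle\theta,x\rangle}$ be an exponential distribution on $\mathcal K$. At least one exists, by Lemma 5.3. Define
$$F(x)=\gamma\Psi(x)+\langle\theta,x\rangle,\qquad R(x)=e^{F(x)}\int_{\mathbb R^d}k(x,z)\,\mathrm dz .$$
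The integral equals $(4\pi\eta)^{d/2}\det\mathscr G(x)^{-\gamma/2}$. By (1), $R$ is a constant multiple of $w^{\gamma d/2}e^{\langle\theta,x\rangle}$. It is integrable over $\mathcal K$ because $w\le1$.

Fix $x$, put $t=\eta d\,w(x)/44$, and let $v\sim\mathcal N(0,2\eta\,\mathscr G(x)^{-1})$. The density of $v$ is at most $(4\pi\eta)^{-d/2}\omega/|\mathcal E_x|$, and $\omega\le(2\pi e/d)^{d/2}$. Lemma 5.1 gives
$$\mathbb P\big(v\in D_x(t)\big)\le\Big(\frac{4et}{\eta d\,w(x)}\Big)^{d/2}\le\frac14 .$$
With probability at least $1/4$, therefore, both points $x\pm v$ are good and $v\notin D_x(t)$. This event is invariant under $v\mapsto-v$. On it, the arithmetic–geometric mean inequality gives
$$\tfrac12\big(e^{F(x+v)}+e^{F(x-v)}\big)\ge e^{F(x)+\gamma td/2}.$$
Consequently,
$$\int_{z\text{ good for }x}e^{F(z)}k(x,z)\,\mathrm dz\ge\tfrac14R(x)\exp\big(\gamma\eta d^2w(x)/88\big).$$

We now exchange the roles of $x$ and $z$. By Tonelli's theorem and the definition of a good point,
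$$\int_{\mathcal K}R(z)\,\mathrm dz\ \ge\ \iint_{\mathcal K\times\mathcal K}e^{F(z)}k(z,x)\,\mathrm dx\,\mathrm dz\ \ge\ \frac18\int_{\mathcal K}R(x)\exp\big(\gamma\eta d^2w(x)/88\big)\,\mathrm dx .$$
The last exponential exceeds $16$ wherever $w\ge w_*$. Hence $\{w\ge w_*\}$ carries at most half of $\int R$, and $\int R\le2\int_{\{w<w_*\}}R$. Both conclusions follow. ∎

#### 5.3.3 Proof of Lemma 5.3

By (F1), there is $y\in\operatorname{int}L_{x_0}$ with $|(L_{x_0}-y)^\circ|\le V(x_0)$. Every $v\in\mathcal K-x_0$ satisfies $\langle y,v\rangle<1$. The map $v\mapsto v/(1-\langle y,v\rangle)$ sends $\mathcal K-x_0$ injectively into $(L_{x_0}-y)^\circ$. Its Jacobian is $(1-\langle y,v\rangle)^{-d-1}\ge e^{(d+1)\langle y,v\rangle}$. Thus
$$\int_{\mathcal K-x_0}e^{(d+1)\langle y,v\rangle}\,\mathrm dv\le V(x_0).$$
By symmetry and Jensen's inequality, the same integral over $\frac12\mathcal M_{x_0}$ is at least $2^{-d}|\mathcal M_{x_0}|$. Take $\theta=(d+1)y$ and apply (2). ∎

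#### 5.3.4 Proof of Lemma 5.4

The minimiser $x(y)$ is interior and solves $\nabla\phi(x)+\tau(x-y)=0$. It is $C^2$ by the implicit function theorem. Writing $H=\nabla^2\phi(x(y))$, we have
$$\nabla U(y)=\tau(y-x(y)),\qquad\nabla^2U(y)=\tau I-\tau^2(H+\tau I)^{-1}.$$
Let $v=\mathrm Dx(y)[u]=\tau(H+\tau I)^{-1}u$. One more differentiation gives $\mathrm D^3U(y)[u,u,u]=\mathrm D^3\phi(x)[v,v,v]$. Since $s/(s+\tau)^2\le1/(4\tau)$ for $s\ge0$, we have $\|v\|_H^2\le\tau\|u\|_2^2/4$. Self-concordance gives the claim. ∎

#### 5.3.5 Proof of Lemma 5.5

**The depth function.** Put $H=-\nabla^2\log\sigma$. We claim that $\sigma$ is concave, that it tends to zero at the boundary, and that
$$0\preceq H\preceq\frac{2a}dA+3gg^\top.\tag{6}$$
For $p=2$ the first two claims are clear, and $H=(a/d)A+2gg^\top$.

For $p=1$, the defining equation gives $d\sigma\le1-\|x\|_1\le2d\sigma$. Write
$$s_i=\sqrt{x_i^2+\sigma^2},\qquad N=d+\sum_i\frac\sigma{s_i},\qquad\kappa_i=\frac\sigma{Ns_i^3},\qquad\tilde u_i=u_i-x_i\langle g,u\rangle .$$
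Implicit differentiation gives
$$g_i=-\frac{x_i}{N\sigma s_i},\qquad-\frac{\mathrm D^2\sigma[u,u]}\sigma=\sum_i\kappa_i\tilde u_i^2,\qquad H[u,u]=\sum_i\kappa_i\tilde u_i^2+\langle g,u\rangle^2.\tag{7}$$
This proves concavity. It also proves (6), because $\kappa_i\le1/(ds_i^2)\le a/(d\ell_i^2)$ and $\sum_i\kappa_ix_i^2\le1$.

Since $a\sqrt b\le d$, inequality (6) implies $0\preceq\sqrt b\,H\preceq3G$.

**First derivatives.** We have $|\mathrm D\log\ell_i[u]|\le|u_i|/\ell_i+|\langle g,u\rangle|$. The diagonal matrix $A^{-1/2}\,\mathrm DA[u]\,A^{-1/2}$ therefore has operator norm at most $4\|u\|_G$. If $b=d$, its Frobenius norm obeys the same bound. Since $A\preceq G$, these bounds also hold for $G^{-1/2}\,\mathrm DA[u]\,G^{-1/2}$.

Next, $\|\sqrt b\,g\|_{G^{-1}}\le1$ and $\|\sqrt b\,Hu\|_{G^{-1}}\le3\|u\|_G$. The derivative of $b\,gg^\top$ thus contributes at most $6\|u\|_G$ in either norm. The total is $10\|u\|_G=2\|u\|_x$. This proves self-concordance, and strong self-concordance when $b=d$.

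**Symmetry.** Suppose that $\|v\|_x<1$. As long as $x+tv$ is interior and $t\le1$, the derivative of $\log\sigma(x+tv)$ is uniformly bounded, by (F5). The segment therefore cannot reach the boundary, and the metric is feasible.

Now let $v\in\mathcal M_x$. Since $\sigma$ is positive and concave, $|\langle g,v\rangle|\le1$. If $p=2$, then $\|v\|_2^2\le1-\|x\|_2^2$, so $\|v\|_A^2\le d/a$. If $p=1$, then $\sum_i\max\{|x_i|,|v_i|\}\le1$, so $\sum_i(|v_i|-|x_i|)_+\le2d\sigma$. In that case
$$\|v\|_A^2\le2d+\frac{2(2d\sigma)^2}{a\sigma^2}\le\frac{10d^2}a .$$
This gives the stated symmetry parameter.

**Lower trace self-concordance.** Let $p=1$ and $b=d$, so that $a\le\sqrt d$. Concavity of $\sigma$ gives $\mathrm D^2(\ell_i^2)[u,u]\le2u_i^2+2\ell_i^2\langle g,u\rangle^2$. It follows that
$$\mathrm D^2A_{ii}[u,u]\ge-2\ell_i^{-2}\big(u_i^2/\ell_i^2+\langle g,u\rangle^2\big).$$
Since $0\le(G^{-1})_{ii}\le\ell_i^2$, the diagonal part contributes at least $-2\|u\|_G^2$ to $\operatorname{tr}(G^{-1}\mathrm D^2G[u,u])$.

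Put $v=\sqrt d\,G^{-1}g$, so that $\|v\|_G\le1$. By the symmetry of third derivatives, the rank-one part contributes
$$2d\,\|Hu\|_{G^{-1}}^2-2\sqrt d\;\mathrm DH[v][u,u].$$
Since $\sqrt d\,H\preceq3G$, it suffices to prove that $|\mathrm DH[v][u,u]|\le C\,H[u,u]$.

We have $|v_i|\le\ell_i$. The Sherman–Morrison formula and (7) also give $|v_i|\le\sqrt d\,\ell_i^2|g_i|\le\ell_i^2/(\sqrt d\,\sigma)$. Use the first bound when $x_i^2\ge a\sigma^2$ and the second otherwise. In both cases $|v_i|\le2s_i$. Together with $|\langle g,v\rangle|\le1$, this gives in turn
$$|\mathrm D\log s_i[v]|\le3,\qquad|\mathrm D\log N[v]|\le4,\qquad|\mathrm D\log\kappa_i[v]|\le14 .$$
Now $\mathrm D\tilde u_i[v]=x_iH[u,v]-v_i\langle g,u\rangle$. Differentiating (7) therefore yields
$$\mathrm DH[v][u,u]=\sum_i\mathrm D\kappa_i[v]\,\tilde u_i^2+2H[u,v]\Big(\sum_i\kappa_ix_i\tilde u_i-\langle g,u\rangle\Big)-2\langle g,u\rangle\sum_i\kappa_iv_i\tilde u_i .$$
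We know that $\sum_i\kappa_ix_i^2\le1$, $\sum_i\kappa_iv_i^2\le4$ and $H[v,v]\le3$. By the Cauchy–Schwarz inequality, the three terms are bounded in absolute value by $14$, $2\sqrt6$ and $2$ times $H[u,u]$ respectively. ∎

#### 5.3.6 Proof of Lemma 5.6

Put $r^2=2hd/25$, so that $v=z-x$ has law $\mathcal N(0,(r^2/d)G^{-1})$. In this proof, $O(\cdot)$ hides constants that depend only on $\varepsilon$, and $r$ is small in terms of $\varepsilon$. Unmarked quantities are evaluated at $x$. Let $\chi=1$ if $p=1$ and $\chi=0$ if $p=2$, and define
$$\xi_i=\frac{\sqrt d\,v_i}{r\ell_i},\qquad\zeta=\frac{\sqrt{bd}}r\langle g,v\rangle,\qquad c_i=\frac{\chi x_i}{\ell_i}\in[-1,1],\qquad m_i=\frac{a\sigma^2}{\ell_i^2}\in[0,1].$$

**The good event.** The variable $\zeta$ has variance at most $1$. The Gaussian vector $\xi$ has covariance $\Gamma=A^{1/2}G^{-1}A^{1/2}$. Since $G-A$ is positive semidefinite of rank at most one, $\Gamma\preceq I$ and $\operatorname{tr}(I-\Gamma)\le1$. Consider the five quantities
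$$\zeta,\qquad\frac1d\sum_i\xi_i^4,\qquad\frac1{\sqrt d}\sum_ic_i\xi_i,\qquad\frac1{\sqrt d}\sum_ic_i\xi_i^3,\qquad\frac1{\sqrt d}\sum_im_i(\xi_i^2-1).$$
The second is non-negative with mean at most $3$. The others have means in $[-1,0]$ and, by the Gaussian Poincaré inequality, variances at most $27$. Hence all five are $O(1)$ with probability at least $1-\varepsilon$. We work on this event.

There $\|v\|_G^2=(r^2/d)(\sum_i\xi_i^2+\zeta^2)=O(r^2)$. By Lemma 5.5 and (F5), the segment from $x$ to $z$ is interior, and $G$ changes along it by a factor $1+O(r)$.

**The change in depth.** Let $\psi(t)=\log\sigma(x+tv)$ and $\tau=r/\sqrt{bd}$. We have $\psi'(0)=\tau\zeta$ and $|\psi'(t)|=O(r)$. Since $a/d\le1/\sqrt{bd}$, inequality (6) gives
$$|\psi''(t)|\le O(r)\big(\tau+|\psi'(t)|\big).$$
By Grönwall's inequality, $\psi'=O(\tau)$ on $[0,1]$, and then $\psi'(1)-\psi'(0)=O(r\tau)$. Consequently,
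$$\Delta:=\frac{\sigma(z)^2}{\sigma^2}-1=O(\tau),\qquad b\big(\psi'(1)^2-\psi'(0)^2\big)=O(r^3/d).\tag{8}$$
The relative changes of the squared lengths are
$$\Delta_i:=\frac{\ell_i(z)^2}{\ell_i^2}-1=\frac{2r}{\sqrt d}c_i\xi_i+\frac{\chi r^2}d\xi_i^2+m_i\Delta=O\Big(\frac{r(1+|\xi_i|)}{\sqrt d}\Big)=O(r).$$

**The two terms of the acceptance ratio.** Expanding $(1+\Delta_i)^{-1}$ and using (8), we obtain
$$\frac{\|v\|_z^2-\|v\|_x^2}{2h}=\sum_i\xi_i^2\Big(\frac1{1+\Delta_i}-1\Big)+O(r)=-\Delta\sum_im_i\xi_i^2+O(r).\tag{9}$$
If $b=d$, then $\Delta=O(r/d)$ and (9) is $O(r)$. This proves the last assertion of the lemma.

Since $G-A$ has rank at most one, $\det G=\det A\cdot\lambda_{\max}(A^{-1}G)$. Both $A$ and $G$ change by a factor $1+O(r)$ between $x$ and $z$, and so does this eigenvalue. Therefore
$$\log\frac{\det G(z)}{\det G(x)}=-\sum_i\log(1+\Delta_i)+O(r)=-\Delta\sum_im_i+O(r).\tag{10}$$
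Subtracting (9) from (10) and using $\Delta=O(r/\sqrt d)$, we conclude that
$$2\log\frac{q_z(x)}{q_x(z)}=\Delta\sum_im_i(\xi_i^2-1)+O(r)=O(r).\qquad∎$$

## 6 Conclusion

We have determined how self-concordance, its stronger variants and the Hessian property constrain the symmetry parameter on the $\ell_1$-ball. For strong and average self-concordance, the constraint comes from volume inequalities that hold on every domain. We have also shown that MAPLA benefits from its freedom to use a general metric, since a metric that is not average self-concordant can give a better guarantee than every metric that is.

Several questions are unresolved. We do not know whether every convex body has a self-concordant metric with $\nu=O(d)$, or a strongly self-concordant one with $\nu=O(d^{3/2})$. Theorem 4.6 shows that our value of $\nu/h$ is optimal for the Euclidean ball, but it does not settle whether $d^{5/2}$ is optimal for the $\ell_1$-ball. It would also be useful to know whether the cancellation between (9) and (10) survives when the metrics of several constraints are added.

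## References

- J. Bourgain and V. Milman (1987). New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.* 88.
- S. Bubeck, M. B. Cohen, Y. T. Lee and Y. Li (2018). An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. *STOC*.
- B. Carl and A. Pajor (1988). Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.* 94.
- Y. Chen and Y. Kook (2026). On two proofs of $d^2$ mixing of weighted Dikin walks. arXiv:2608.28566.
- A. Gu, B. Shi, K. Tian and H. Yang (2026). Polytope sampling at the speed of isoperimetry. arXiv:2610.23775.
- A. Gustafson and H. Narayanan (2018). John's walk. arXiv:1803.02032.
- C. Gutiérrez (2001). *The Monge–Ampère Equation*. Birkhäuser.
- R. Hildebrand (2013). A lower bound on the barrier parameter of barriers for convex cones. *Math. Program.* 142.
- R. Kannan and H. Narayanan (2012). Random walks on polytopes and an affine interior point method for linear programming. *Math. Oper. Res.* 37.
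- F. Koehler and Y. Sohn (2026). Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.
- Y. Kook (2026). Beyond the $d^{2.5}$-mixing bound for Dikin walks on polytopes. arXiv:2607.13943.
- Y. Kook and S. Vempala (2024). Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling. *COLT*.
- A. Laddha, Y. T. Lee and S. Vempala (2020). Strong self-concordance and sampling. *STOC*.
- L. Lovász and M. Simonovits (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4.
- Y. Lu (2026). Quadratic mixing for the Lee–Sidford Dikin walk. arXiv:2610.22374.
- A. Nemirovskii and S. Semenov (1973). On polynomial approximation of functions on Hilbert space. *Mat. Sb.* 92.
- Y. Nesterov (2018). *Lectures on Convex Optimization*. Springer.
- Y. Nesterov and A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.
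- C. A. Rogers and G. C. Shephard (1957). The difference body of a convex body. *Arch. Math.* 8.
- L. Santaló (1949). Un invariante afín para los cuerpos convexos del espacio de $n$ dimensiones. *Portugal. Math.* 8.
- D. Serre (2018). Divergence-free positive symmetric tensors and fluid dynamics. *Ann. Inst. H. Poincaré C* 35.
- V. Srinivasan, A. Wibisono and A. Wilson (2024a). Fast sampling from constrained spaces using the Metropolis-adjusted Mirror Langevin algorithm. *COLT*.
- V. Srinivasan, A. Wibisono and A. Wilson (2024b). High-accuracy sampling from constrained spaces with the Metropolis-adjusted Preconditioned Langevin Algorithm. arXiv:2412.18701.
- S.-T. Yau (1978). A general Schwarz lemma for Kähler manifolds. *Amer. J. Math.* 100.

## A Addendum

### A.1 Volume inequalities

Let $S\subset\mathbb R^d$ be a convex body.

**(F1)** (Santaló, 1949.) There is $s\in\operatorname{int}S$ with $|S|\,|(S-s)^\circ|\le\omega^2$. If $S=-S$, one can take $s=0$.

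**(F2)** (Bourgain and Milman, 1987.) If $S=-S$, then $|S|\,|S^\circ|\ge c^d\omega^2$.

**(F3)** (Rogers and Shephard, 1957.) $|S-S|\le4^d|S|$.

**(F4)** If $Y$ is uniform on $S$, then $\det\operatorname{Cov}(Y)\ge(d+2)^{-d}(|S|/\omega)^2$. To see this, apply a volume-preserving affine map that makes $Y$ centred with scalar covariance. Among sets of a given volume, the centred ball minimises $\mathbb E\|Y\|_2^2$, and it gives equality.

### A.2 Facts about self-concordant metrics

**(F5)** (Laddha et al., 2020, Lem. 1.1.) Let $\mathscr G$ be self-concordant, and let $x$ and $x+v$ be interior points with $\|v\|_x<1$. Then
$$(1-\|v\|_x)^2\,\mathscr G(x)\preceq\mathscr G(x+v)\preceq(1-\|v\|_x)^{-2}\,\mathscr G(x).$$

**(F6)** (Srinivasan et al., 2024b, Lem. 6.1; Lovász and Simonovits, 1993.) Let $\mathscr G$ be self-concordant and $\nu$-symmetric, and let $\{\mathcal T_x\}$ be reversible with respect to a log-concave distribution on $\mathcal K$. Suppose that, for some $t\in(0,1/2]$, the condition $\|x-y\|_y\le t$ implies $\mathrm d_{\rm TV}(\mathcal T_x,\mathcal T_y)\le1/4$. Then the conductance is at least $ct/\sqrt\nu$. For $\delta\in(0,1/2)$, the lazy chain from an $M$-warm start is within total variation distance $\delta$ of the target after $C\nu t^{-2}\log(M/\delta)$ steps.

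**(F7)** (Nesterov and Nemirovskii, 1994, Thm. 2.5.1; Nesterov, 2018, Thm. 5.3.8.) Every convex body has a self-concordant barrier $\phi$ with parameter $\vartheta\le Cd$. Its Hessian is a feasible metric, and $\|y-x\|_x\le\vartheta+2\sqrt\vartheta$ whenever $y\in\mathcal K$ and $\langle\nabla\phi(x),y-x\rangle\ge0$. Applying this to one of the points $x\pm v$ shows that $\nabla^2\phi$ is $Cd^2$-symmetric.
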